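# The Exact Price of Irreversibility in Tuning Control Variates for MCMC Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a reversible Markov chain, the optimal coefficients of the control variates $G-PG$ are given by a formula of Dellaportas and Kontoyiannis that involves no lagged covariances. The loss incurred without reversibility is determined exactly. A modification of that formula comes within a factor $1/\sin^2(\pi/2d)$ of the optimal asymptotic variance for every systematic-scan Gibbs sampler with $d$ blocks, whatever the target, the basis functions and the mixing time. No rule based on a fixed finite number of lags guarantees a smaller factor. Matching upper and lower bounds are also proved for general non-reversible chains, and for a variant that needs only single-block conditional expectations. For graphical models of bounded degree the factor is bounded independently of $d$.

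## 1 Introduction

Control variates reduce the variance of Markov chain Monte Carlo (MCMC) estimates without changing the sampler. Henderson (1997) noted that, for a chain with kernel $P$, every integrable $G$ supplies a function $G-PG$ with stationary mean zero. The difficulty lies in choosing the coefficients of these functions, because the best choice depends on covariances at all lags.

Dellaportas and Kontoyiannis (2009, 2012) showed that for *reversible* chains the infinite sum collapses to a single covariance under the target. Their first example uses a systematic-scan Gibbs sampler, but in order to apply this identity they then switch to random scans. This paper asks how much reversibility is really worth: *without it, how close to the optimal variance can one be sure to get by looking at finitely many lags?*

Existing methods for non-reversible chains do not answer this question. Meyn (2007) uses temporal difference learning, Belomestny et al. (2020) minimize a spectral variance estimate with a growing window, and Douc et al. (2022) estimate the solution of the Poisson equation by coupling. These methods can recover the optimum for a fixed chain, but they do so by following the chain until its memory has died out. Batch-means rules with a fixed window are suboptimal even for reversible chains (Dellaportas and Kontoyiannis, 2012). For systematic Gibbs scans, Berg, Zhu and Clayton (2019) find the optimum in closed form when all updates share one coefficient vector, and they return to batch means otherwise. South and Sutton (2024) survey the subject.

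Our approach is to make the corrected function uncorrelated with $G+PG$ under the target. This requires one linear system, no lags and no tuning. For a systematic scan with $d$ blocks, the resulting asymptotic variance is at most
$$\frac{1}{\sin^2(\pi/2d)}$$
times the best possible with the same control variates. The factor is $2$ for two blocks and $4$ for three, however slowly the chain mixes. Our main theorem shows that it cannot be improved, even by a rule that is given the exact joint law of the output over an arbitrarily long fixed window. In the worst case, therefore, lags are of no help at all.

Several ingredients come from elsewhere. The estimator is of instrumental-variable type, like the least-squares temporal difference method of Bradtke and Barto (1996), whose instrument is $G$. Approximation factors for that method are studied by Tsitsiklis and Van Roy (1997), and lower bounds are given by Mou, Pananjady and Wainwright (2020) and by Amortila, Jiang and Szepesvári (2023). These concern the error in a value function, and the worst-case factors grow with the horizon. Ollivier (2018) and Liu and Olshevsky (2020) relate the same method to the Dirichlet form.

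Lemma 1 below is a form of the lemma of Céa (1964). Condition (4) is a sector condition in the spirit of Varadhan (1995), and contractions satisfying it were studied by Arlinskii (1987). Sector properties of products of projections go back to Delyon and Delyon (1999). Proposition 2(ii) adapts the proof of the detectability lemma by Anshu, Arad and Vidick (2016); Blanca and Rafid (2026) use commutation graphs to bound mixing times of systematic scans. The trigonometric constants arise as in the discrete Wirtinger inequalities of Fan, Taussky and Todd (1955). To our knowledge, the variance guarantees and their optimality are new.

Section 2 defines the coefficients and bounds their loss, and Section 3 works out two examples. Section 4 treats the common situation where only single-block conditional expectations are available. Section 5 states the limit theorem and the lower bounds, whose proofs are in the appendix. Section 6 describes what remains open.

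## 2 Control Variates without Reversibility

### 2.1 The setting

Let $\{X_n\}$ be a stationary ergodic Markov chain with kernel $P$ and invariant law $\pi$. (Inside trigonometric functions, $\pi$ is the usual number.) All functions are real and belong to $L_2(\pi)$. We write
$$\langle f,g\rangle=\mathrm{Cov}_\pi(f,g),\qquad \|f\|^2=\langle f,f\rangle,\qquad \mu_n(f)=\frac1n\sum_{m=1}^n f(X_m),$$
and $|\cdot|$ for the Euclidean norm. The goal is to estimate $\pi(F)$. We assume that the Poisson equation $\hat F-P\hat F=F-\pi(F)$ has a solution $\hat F\in L_2(\pi)$.

Given basis functions $G=(G_1,\dots,G_k)^t$, put $U=G-PG$ and $F_\theta=F-\theta^tU$ for $\theta\in\mathbb R^k$. Define
$$\Gamma(f,g)=\langle f,g\rangle-\langle Pf,Pg\rangle,\qquad \Gamma(f)=\Gamma(f,f).$$
The asymptotic variance of $\mu_n(F_\theta)$ is
$$\sigma_\theta^2=\Gamma(\hat F-\theta^tG). \tag{1}$$
The matrix $\Gamma(G)=(\Gamma(G_i,G_j))$ is assumed nonsingular, so that (1) has a unique minimizer $\theta^*$.

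### 2.2 A lag-free choice of coefficients

For all $f$ and $g$,
$$\langle f-Pf,\,g+Pg\rangle=\Gamma(f,g)+S(f,g),\qquad S(f,g):=\langle f,Pg\rangle-\langle Pf,g\rangle. \tag{2}$$
The form $S$ is antisymmetric, and it vanishes exactly when the chain is reversible. In that case (2) gives the formula of Dellaportas and Kontoyiannis: $\theta^*$ equals
$$\theta^{\rm rev}:=\Gamma(G)^{-1}\mathrm{Cov}_\pi(H,F),\qquad H:=G+PG.$$

For a general chain we adopt the following principle.

> *Choose $\theta$ so that $F_\theta$ is uncorrelated with $G+PG$ under $\pi$.*

By (2), the matrix $\mathrm{Cov}_\pi(H,U)=(\langle H_i,U_j\rangle)$ has symmetric part $\Gamma(G)$. It is therefore invertible, and the principle selects
$$\theta^\circ=\mathrm{Cov}_\pi(H,U)^{-1}\mathrm{Cov}_\pi(H,F). \tag{3}$$
This agrees with $\theta^{\rm rev}$ if the chain is reversible or if $k=1$. Example 2 shows that in other cases the difference matters.

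To measure irreversibility, let $\kappa(P)$ be the smallest $\kappa\ge0$ such that
$$S(f,g)^2\le\kappa^2\,\Gamma(f)\,\Gamma(g)\qquad\text{for all } f,g, \tag{4}$$
with $\kappa(P)=\infty$ if there is none.

**Lemma 1.** *Let $\mathcal E$ be a symmetric nonnegative bilinear form on a real vector space, and write $\mathcal E(f)=\mathcal E(f,f)$. Let $\mathcal S$ be an antisymmetric form with $\mathcal S(f,g)^2\le\kappa^2\mathcal E(f)\mathcal E(g)$. Suppose that $\mathcal E$ is positive definite on a finite-dimensional subspace $\mathcal G$. Then for every $h$ there is a unique $g^\circ\in\mathcal G$ with $(\mathcal E+\mathcal S)(h-g^\circ,g)=0$ for all $g\in\mathcal G$, and*
$$\mathcal E(h-g^\circ)\le(1+\kappa^2)\min_{g\in\mathcal G}\mathcal E(h-g).$$

*Proof.* The linear system for $g^\circ$ has a positive definite symmetric part, so its solution exists and is unique. Let $g^*$ attain the minimum, and put $e=h-g^*$ and $w=g^*-g^\circ$. Since $\mathcal E(e,w)=0$ and $\mathcal S(w,w)=0$,
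$$0=(\mathcal E+\mathcal S)(e+w,w)=\mathcal E(w)+\mathcal S(e,w).$$
Hence $\mathcal E(w)\le\kappa^2\mathcal E(e)$. Finally, $\mathcal E(h-g^\circ)=\mathcal E(e)+\mathcal E(w)$. $\square$

**Proposition 1.** *For a given chain, the smallest $C\ge1$ such that $\sigma^2_{\theta^\circ}\le C\sigma^2_{\theta^*}$ for all $F$ and $G$ is $1+\kappa(P)^2$. In particular, $\theta^\circ$ is always optimal if and only if the chain is reversible.*

*Proof.* The upper bound follows from (1), (2) and Lemma 1. Conversely, suppose that a finite $C$ works. Take any $f$, and any $g$ with $\Gamma(g)>0$. Set
$$f'=f-\frac{\Gamma(f,g)}{\Gamma(g)}\,g,\qquad F=f'-Pf',\qquad G=g.$$
Then $\theta^*=0$ and $\theta^\circ=S(f,g)/\Gamma(g)$, so
$$\Gamma(f')+S(f,g)^2/\Gamma(g)\le C\,\Gamma(f').$$
As $\Gamma(f')\le\Gamma(f)$, this gives (4) with $\kappa^2=C-1$. Functions $g$ with $\Gamma(g)>0$ are dense, so (4) holds for all $g$. $\square$

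### 2.3 Systematic scans

Suppose now that one step of the chain is a sweep, $P=P_1P_2\cdots P_d$, where each $P_i$ is a $\pi$-reversible kernel that is nonnegative definite on $L_2(\pi)$. Gibbs updates qualify, being orthogonal projections, and so do lazy Metropolis–Hastings updates.

In the Gibbs case, let $P_{ij}$ be the joint Gibbs update of blocks $i\neq j$, and put
$$\rho_{ij}=\|P_iP_j-P_{ij}\|_{\rm op},\qquad \rho_{ii}=0,\qquad R=(\rho_{ij}).$$
Thus $\rho_{ij}\in[0,1]$ is the maximal conditional correlation of the two blocks given all the others. It is zero when they are conditionally independent.

**Proposition 2.** *(i) Every such sweep satisfies $\kappa(P)\le\cot(\pi/2d)$. Consequently,*
$$\sigma^2_{\theta^\circ}\le\frac{\sigma^2_{\theta^*}}{\sin^2(\pi/2d)}. \tag{5}$$
*(ii) For a Gibbs sampler with any scan order, $\kappa(P)\le\|R\|_{\rm op}$.*

*Proof.* (i) Put $f_d=f$, $f_{i-1}=P_if_i$ and $u_i=f_i-f_{i-1}$, so that $f_0=Pf$ and $\sum_iu_i=f-Pf$. Define $g_i$ and $v_i$ from $g$ in the same way. Self-adjointness gives
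$$\langle u_i,g_i+g_{i-1}\rangle=\langle f_i,g_i\rangle-\langle f_{i-1},g_{i-1}\rangle,$$
and these terms sum to $\Gamma(f,g)$. Also,
$$g+Pg=g_i+g_{i-1}+\sum_jJ_{ij}v_j,\qquad J_{ij}:=\mathrm{sgn}(j-i).$$
Comparing with (2), we obtain
$$S(f,g)=\sum_{i,j}J_{ij}\langle u_i,v_j\rangle. \tag{6}$$
Since $0\le P_i\le I$, we have $(I-P_i)^2\le I-P_i^2$. Therefore
$$\sum_i\|u_i\|^2\le\Gamma(f), \tag{7}$$
with equality for Gibbs updates.

The $d$ vectors $(\omega^j)_{j=1}^d$ with $\omega^d=-1$ are orthogonal eigenvectors of $J$, with eigenvalues $\omega+\dots+\omega^{d-1}=(1+\omega)/(1-\omega)$. Thus $\|J\|_{\rm op}=\cot(\pi/2d)$. Now (6) and (7) give the bound on $\kappa(P)$, and Proposition 1 gives (5).

(ii) Write $E_i=I-P_i$. We first show that, for $i\ne j$ and any $h$,
$$\|E_iP_jh\|\le\|E_ih\|+\rho_{ij}\|E_jh\|. \tag{8}$$
Subtracting $P_{ij}h$ from $h$ changes none of these norms, so we may work in $\ker P_{ij}$. There $A=P_jP_iP_j$ satisfies $0\le A\le\rho_{ij}^2I$. Put $b=P_jh$ and $y=E_ib$. Then $E_jy=-E_jP_ib$, so
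$$\|E_jy\|^2=\langle b,(A-A^2)b\rangle\le\rho_{ij}^2\langle b,(I-A)b\rangle=\rho_{ij}^2\|y\|^2.$$
Since $\|y\|^2=\langle y,b\rangle=\langle y,E_ih\rangle-\langle E_jy,E_jh\rangle$, inequality (8) follows.

Starting from $E_ig_{i-1}=0$, apply (8) for $j=i-1,\dots,1$ to get $\|E_iPg\|\le\sum_{j<i}\rho_{ij}\|v_j\|$. As $u_i=E_iu_i$,
$$|\langle f-Pf,Pg\rangle|\le\sum_i\sum_{j<i}\rho_{ij}\|u_i\|\|v_j\|.$$
Now $S(f,g)=\langle f-Pf,Pg\rangle-\langle g-Pg,Pf\rangle$. Hence $|S(f,g)|\le\sum_{i,j}\rho_{ij}\|u_i\|\|v_j\|$, and (7) completes the proof. $\square$

For a Markov random field of maximum degree $\Delta$, part (ii) bounds the loss by $1+\Delta^2$. For the Ising model on a square grid, of any size and at any temperature, the loss is thus at most $17$ in every scan order. The checkerboard order amounts to two blocks, so there it is at most $2$.

## 3 Two Simple MCMC Examples

**Example 1. A bivariate Gaussian.** Take Example 1 of Dellaportas and Kontoyiannis (2009). The target has unit variances and correlation $\rho$, the sampler updates $x$ and then $y$, and $F=x^2$, $G=x^2+y^2$.

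Put $q=\rho^2$. Up to constants, $P(x^2)=qy^2$, $P(y^2)=q^2y^2$ and $\hat F=x^2+qy^2/(1-q^2)$. It follows that
$$\Gamma(ax^2+by^2)=2(1-q^2)\big[(a+qb)^2+b^2\big],\qquad \theta^\circ=\frac{1+q^2}{(1-q)(2+2q+q^2)}.$$
For $\rho=0.95$, formula (1) gives the following asymptotic values.

| Coefficient | Value | Variance reduction factor |
|---|---|---|
| Ordinary least squares | 1.60 | 3.28 |
| $\theta^\circ$ | 4.03 | 8.99 |
| $\theta^*$ | 3.27 | 16.30 |

The loss is about $1.81$, against the guaranteed $2$.

**Example 2. An exchangeable Gaussian.** Let $\pi$ be the centered Gaussian law on $\mathbb R^d$ with precision matrix $Q=(1-r)I+r\mathbf 1\mathbf 1^t$, where $0<r<1$. Let $P_i$ be the Gibbs update of $x_i$. The vector $\xi=Qx$ satisfies $\mathrm{Cov}(\xi,\xi)=Q$ and $\mathrm{Cov}(\xi,x)=I$. For $g=c^tx$,
$$g-P_ig=c_i\xi_i. \tag{9}$$
The increments in the proof of Proposition 2 are therefore $v_i=\beta_i\xi_i$, where $\beta_i=c_i-r\sum_{j>i}\beta_j$. Writing $B$ for the strictly upper triangular matrix of ones, we get
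$$\beta=(I+rB)^{-1}c,\qquad g-Pg=\beta^t\xi,\qquad \Gamma(g)=|\beta|^2. \tag{10}$$
Hence every linear function $F=\alpha^t\xi$ has a linear $\hat F$, and its uncorrected asymptotic variance is $|\alpha|^2$. By (6), $S(\hat F,g)=r\alpha^tJ\beta$.

Take $G=x$. Then $\sigma^2_{\theta^*}=0$, so $\sigma^2_{\theta^\circ}=0$ as well. In contrast, $\theta^{\rm rev}$ corresponds to $\beta=(I-rJ)\alpha$ and leaves variance $r^2|J\alpha|^2$. For suitable $\alpha$ this is $r^2\cot^2(\pi/2d)$ times the variance *without* control variates. The antisymmetric part of the matrix in (3) is thus essential.

## 4 Using One Block at a Time

Computing $PG$ for a whole sweep involves nested conditional expectations, which are often unavailable. Berg, Zhu and Clayton (2019) avoid them by correcting each update separately. We use a slightly more general form of their scheme.

Keep the assumptions of Section 2.3, with $d\ge2$. Let $Y_m$ be the state after $m$ single updates, so that $X_n=Y_{nd}$, and read stage indices modulo $d$. For each stage $i$ choose a vector $G^{(i)}$ of $k$ functions for which $P_iG^{(i)}$ is known, and put
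$$U^{(i)}=G^{(i)}-P_{i+1}G^{(i+1)},\qquad F^{(i)}_\theta=F/d-\theta^tU^{(i)}.$$
The estimator of $\pi(F)$ is
$$\frac1n\sum_{m=1}^{nd}F_\theta^{(m)}(Y_m). \tag{11}$$
Separate coefficients for separate stages are obtained by letting each coordinate of $G^{(i)}$ vanish for all but one $i$.

The Poisson equation now reads $h_i-P_{i+1}h_{i+1}=(F-\pi(F))/d$, and we assume that it has a solution in $L_2(\pi)$. It suffices to solve the ordinary Poisson equation for $d^{-1}\sum_{j=0}^{d-1}P_1\cdots P_jF$, which gives $h_d$. With $e_i=h_i-\theta^tG^{(i)}$, define
$$\sigma^2_\theta=\sum_i\big(\|e_i\|^2-\|P_ie_i\|^2\big),\qquad \tau_\theta^2=\sum_i\|F_\theta^{(i)}\|^2.$$
Here $\sigma_\theta^2$ is the asymptotic variance of (11), and $\tau^2_\theta$ is the value it would have if the $Y_m$ were independent.

Theorem 2(iv) will show that no bound like (5) is possible for $\sigma_\theta^2$ alone in this larger family. We therefore fix $\lambda>0$ and consider
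$$V_\lambda(\theta)=\sigma_\theta^2+\lambda\tau_\theta^2,$$
which is assumed strictly convex. Define
$$H^{(i)}=G^{(i)}+P_{i+1}G^{(i+1)}+\lambda U^{(i)}-2\sum_{j=1}^{d-1}\Big(1-\frac{2j}d\Big)U^{(i+j)},$$
$$\theta^\lambda=\Big[\sum_i\mathrm{Cov}_\pi(H^{(i)},U^{(i)})\Big]^{-1}\sum_i\mathrm{Cov}_\pi(H^{(i)},F/d). \tag{12}$$

**Proposition 3.** *The matrix in (12) is invertible, and*
$$\sigma^2_{\theta^\lambda}\le V_\lambda(\theta^\lambda)\le\frac{1+1/\lambda}{\sin^2(\pi/d)}\,\min_\theta V_\lambda(\theta).$$

For $\lambda=1$ and $d=2,3,4$, the factors are $2$, $8/3$ and $4$.

*Proof.* We work with $d$-tuples of functions and the summed inner product. Let $(Te)_i=e_{i+1}$, and put
$$\Pi=\frac1d\sum_{j=0}^{d-1}T^j,\qquad M=\sum_{j=1}^{d-1}\Big(1-\frac{2j}d\Big)T^j.$$
Comparing coefficients shows that
$$M^*=-M,\qquad (I+M)(I-T)=2(I-\Pi). \tag{13}$$
The eigenvalues of $M$ are $0$ and the numbers $(1+\omega)/(1-\omega)$ with $\omega^d=1$, $\omega\ne1$. Hence $\|M\|_{\rm op}=\cot(\pi/d)$.

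For tuples $e$ and $g$, write $\tilde e_i=P_ie_i$, $\tilde g_i=P_ig_i$, and
$$u=e-\tilde e,\quad p=e-T\tilde e,\qquad v=g-\tilde g,\quad w=g-T\tilde g.$$
Consider the bilinear forms
$$\mathcal E(e,g)=\langle e,g\rangle-\langle\tilde e,\tilde g\rangle+\lambda\langle p,w\rangle,\qquad \mathcal B(e,g)=\langle p,\,g+T\tilde g+\lambda w-2Mw\rangle.$$
When $e_i=h_i-\theta^tG^{(i)}$, the function $p_i$ equals $F_\theta^{(i)}$ up to a constant, so $\mathcal E(e)=V_\lambda(\theta)$. The linear system behind (12) says that $\mathcal B(e,g)=0$ for all tuples $g=(\vartheta^tG^{(i)})_i$, $\vartheta\in\mathbb R^k$.

By self-adjointness, $\langle e,g\rangle-\langle\tilde e,\tilde g\rangle=\langle u,2\tilde g+v\rangle$. Also $g+T\tilde g=2\tilde g+2v-w$. Thus
$$(\mathcal B-\mathcal E)(e,g)=-2\langle u-p,\tilde g\rangle+\langle p,2v-w-2Mw\rangle-\langle u,v\rangle.$$
Now $u-p=(T-I)\tilde e$ is annihilated by $\Pi$, and $v-w=(T-I)\tilde g$. By (13), the first term on the right equals $\langle u-p,(I+M)(v-w)\rangle$. Expanding gives
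$$(\mathcal B-\mathcal E)(e,g)=\left\langle\begin{pmatrix}u\\ \sqrt\lambda\,p\end{pmatrix},\ \mathcal M\begin{pmatrix}v\\ \sqrt\lambda\,w\end{pmatrix}\right\rangle,\qquad
\mathcal M=\begin{pmatrix}M&-\lambda^{-1/2}(I+M)\\ \lambda^{-1/2}(I-M)&-M\end{pmatrix}.$$
The operator $\mathcal M$ is antisymmetric. Moreover, $-\mathcal M^2$ is block diagonal, with both blocks equal to $-M^2+\lambda^{-1}(I-M^2)$. Therefore
$$1+\|\mathcal M\|_{\rm op}^2=(1+1/\lambda)\big(1+\cot^2(\pi/d)\big).$$
As in (7), $\|u\|^2+\lambda\|p\|^2\le\mathcal E(e)$, and likewise for $g$. Lemma 1 now applies with $\mathcal S=\mathcal B-\mathcal E$ and $\kappa=\|\mathcal M\|_{\rm op}$. $\square$

## 5 Theory

A *problem* consists of a sampler, a function $F$ and a collection of basis functions. Our standing assumptions are as follows.

> **(A)** The chain is stationary and ergodic. All the functions, including a solution of the relevant Poisson equation, are in $L_2(\pi)$. The criterion under consideration, $\sigma^2_\theta$ or $V_\lambda(\theta)$, is strictly convex in $\theta$.

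Let $\hat\theta_n$ be obtained from (3) by using sample covariances. In the setting of Section 4, obtain it from (12), computing the $i$th covariances from the states $Y_m$ with $m\equiv i \pmod d$.

**Theorem 1.** *Under (A), the following hold.*

1. [LLN] *Almost surely, $\hat\theta_n$ is defined for all large $n$, $\hat\theta_n\to\theta^\circ$, and $\mu_n(F_{\hat\theta_n})\to\pi(F)$.*
2. [CLT] *$\sqrt n\,[\mu_n(F_{\hat\theta_n})-\pi(F)]$ converges in distribution to $N(0,\sigma^2_{\theta^\circ})$.*
3. [Exactness] *If $F_\theta$ is constant for some $\theta$, then almost surely $\mu_n(F_{\hat\theta_n})=\pi(F)$ whenever $\hat\theta_n$ is defined.*

*The same holds for the estimator (11), with $\theta^\lambda$ in place of $\theta^\circ$. In part 3 the hypothesis is then that every $F_\theta^{(i)}$ is constant.*

We turn to optimality. Fix $L$ and consider the random variables
$$(P_{i_1}\cdots P_{i_l}\phi)(Y_m),\qquad 0\le l,m\le L,\quad i_1,\dots,i_l\in\{1,\dots,d\}, \tag{14}$$
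where $\phi$ ranges over $F$ and the basis functions. For a general chain, take $d=1$, $P_1=P$ and $Y_m=X_m$.

A *rule of order $L$* is any map from the joint law of the variables (14) to a coefficient vector. No linearity, continuity or computability is required. The rule has *ratio* $C$ on a class of problems if, for every problem in the class satisfying (A), the criterion at its output is at most $C$ times the minimum.

The vectors $\theta^{\rm rev}$, $\theta^\circ$ and $\theta^\lambda$ are rules of finite order. So are the large-sample limits of ordinary least squares, and of batch-means, spectral and multi-step temporal difference estimators with a fixed window.

**Theorem 2.** *Let $L$ be arbitrary, and let $d\ge2$, $\kappa_0>0$ and $\lambda>0$. Suppose that a rule of order $L$ has ratio $C$ on one of the following classes.*

*(i) For the control variates $G-PG$ and all chains with $\kappa(P)\le\kappa_0$, we have $C\ge1+\kappa_0^2$.*

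*(ii) For the control variates $G-PG$ and all systematic-scan Gibbs samplers with $d$ blocks, we have $C\ge1/\sin^2(\pi/2d)$.*

*(iii) For the same samplers, the estimators (11) and the criterion $V_\lambda$, we have $C\ge(1+1/\lambda)/\sin^2(\pi/d)$.*

*(iv) For the same samplers, the estimators (11) and the criterion $\sigma_\theta^2$, no finite $C$ is possible. This is so even for a single basis function with one coefficient per stage.*

*Each statement remains true if the class is restricted to Gaussian targets and linear functions.*

Together with Propositions 1–3, this determines the optimal ratios.

**Corollary 1.** *In cases (i), (ii) and (iii), for every $L\ge d$, the smallest ratio of any rule of order $L$ is respectively*
$$1+\kappa_0^2,\qquad \frac1{\sin^2(\pi/2d)},\qquad \frac{1+1/\lambda}{\sin^2(\pi/d)}.$$
*It is attained by $\theta^\circ$ in the first two cases and by $\theta^\lambda$ in the third.*

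The lower bounds also apply to the expected criterion of a random $\hat\theta$ computed from any number of independent copies of (14). Indeed, $E\hat\theta$ is a rule of order $L$, and by convexity it does at least as well.

## 6 Extensions

The guarantees above are asymptotic in the run length, and they are relative to the best coefficients. If those reduce the variance by a factor $K$, then $\theta^\circ$ reduces it by at least $K\sin^2(\pi/2d)$. When $K$ is small this does not exclude an increase in variance, so the choice of basis remains important.

Two questions are left open. First, the chains constructed for Theorem 2 depend on $L$, so the theorem is consistent with the success of growing windows on a fixed chain. The proof does not say how fast $L$ must grow with the mixing time before the constants can be beaten.

Second, consider graphical models of maximum degree $\Delta$ with vector-valued sites. Proposition 2(ii) and the case of the complete graph place the optimal ratio between $1/\sin^2(\pi/(2\Delta+2))$ and $1+\Delta^2$. Its order is therefore $\Delta^2$, but we do not know its exact value.

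## Appendix: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We treat (11). The argument for $\mu_n(F_\theta)$ is the same, with $d=1$ and with (3) in place of (12).

The sweeps $(Y_{nd},\dots,Y_{nd+d})$ form a stationary Markov chain. It is ergodic, because its bounded harmonic functions are $P$-harmonic functions of the last coordinate. The ergodic theorem gives convergence of all the sample means and covariances, which proves part 1.

For fixed $\theta$,
$$\sum_{m=1}^{nd}F_\theta^{(m)}(Y_m)-n\pi(F)=\sum_{m=1}^{nd}\big[e_m(Y_m)-P_me_m(Y_{m-1})\big]+P_1e_1(Y_0)-P_1e_1(Y_{nd}).$$
Grouped by sweeps, the bracketed terms are stationary ergodic martingale differences with variance $\sigma_\theta^2$. Their sum divided by $\sqrt n$ therefore converges in law to $N(0,\sigma^2_\theta)$ (Billingsley, 1961). The last two terms are bounded in $L_2$.

Taking $F=0$ shows that $n^{-1/2}\sum_mU^{(m)}(Y_m)$ is bounded in probability. Replacing the limiting coefficient by $\hat\theta_n$ thus changes the normalized error by a term tending to zero in probability. This proves part 2.

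For part 3, constants have zero sample covariance with everything, so the given $\theta$ solves the sample equations. The estimate is then the sum of the constants $F_\theta^{(i)}$, which is $\pi(F)$. $\square$

For Theorem 2 we construct two problems that a rule cannot tell apart. In one of them the rule is forced to output a coefficient near zero, and in the other such a coefficient is costly.

Call a problem *Gaussian* if the variables (14) are jointly Gaussian with mean zero. A rule then sees only their covariance matrix $D$. Let $W(s,\theta)$ be the value of the criterion when $F$ is replaced by $sF$. This is a nonnegative quadratic form on $\mathbb R^{1+k}$. We use three operations on problems.

- The problem $\mathcal I^0$ is $\mathcal I$ with $F$ replaced by zero.
- For $a\ge0$, the problem $a\mathcal I$ is $\mathcal I$ with all its functions multiplied by $\sqrt a$. This multiplies $D$ and $W$ by $a$.
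- In $\mathcal I\oplus\mathcal I'$, the two samplers run independently and in step, and corresponding functions are added. This adds the matrices $D$ and the forms $W$.

A sum of $d$-block Gibbs samplers is the $d$-block Gibbs sampler for the product target, with the $i$th blocks concatenated.

**Lemma 2.** *Let $\mathcal I_r$, $r_0<r<1$, be Gaussian problems such that, as $r\to1$:*

*(a) every entry of $D(\mathcal I_r)$ in which at least one of the two variables has $\phi=F$ tends to zero;*

*(b) the forms $W_{\mathcal I_r}$ converge to a form $W_\infty$ with $W_\infty(1,0)=1$ and $W_\infty(0,\cdot)$ positive definite.*

*Suppose that the problems built from the $\mathcal I_r$ by the three operations are ergodic, and that a rule of order $L$ has finite ratio $C$ on them. Then $C\min_\theta W_\infty(1,\theta)\ge1$.*

*Proof.* The matrices $D(\mathcal I_r)$ and $D(\mathcal I_r^0)$, for $r_0<r<1$, span a finite-dimensional space. From these problems choose fixed $\mathcal J_1,\dots,\mathcal J_N$ whose matrices form a basis of it. By (a), $D(\mathcal I_r)-D(\mathcal I_r^0)\to0$. Hence
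$$D(\mathcal I_r)-D(\mathcal I_r^0)=\sum_ja_j(r)D(\mathcal J_j),\qquad a_j(r)\to0.$$
Split $a_j=a_j^+-a_j^-$ into positive and negative parts, and set
$$\mathcal K_r=\mathcal I_r\oplus\bigoplus_ja_j^-(r)\mathcal J_j,\qquad \mathcal L_r=\mathcal I_r^0\oplus\bigoplus_ja_j^+(r)\mathcal J_j.$$
Then $D(\mathcal K_r)=D(\mathcal L_r)$ exactly, so the rule gives the same output $\theta_r$ on both. As quadratic forms,
$$W_{\mathcal K_r}(s,\theta)\to W_\infty(s,\theta),\qquad W_{\mathcal L_r}(s,\theta)\to W_\infty(0,\theta).$$
In particular, both problems satisfy (A) for $r$ near $1$.

The guarantee on $\mathcal L_r$ gives $W_{\mathcal L_r}(1,\theta_r)\le CW_{\mathcal L_r}(1,0)$. By the triangle inequality,
$$W_{\mathcal L_r}(0,\theta_r)^{1/2}\le(\sqrt C+1)\,W_{\mathcal L_r}(1,0)^{1/2}\to0.$$
By (b), it follows that $\theta_r\to0$. The guarantee on $\mathcal K_r$ then gives, for every fixed $\theta$,
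$$1=\lim_{r\to1}W_{\mathcal K_r}(1,\theta_r)\le C\,W_\infty(1,\theta).\qquad\square$$

**Proof of Theorem 2.** We apply Lemma 2 to four families. All the chains below, and all their products, have positive transition densities and are therefore ergodic.

*Part (i).* Identify $\mathbb R^2$ with $\mathbb C$, and let $\pi$ be the standard Gaussian law. Fix $0<\gamma<\kappa_0$, and put $\zeta=1+\mathrm i\gamma$, $\epsilon=1-r$ and $z=1-\epsilon\zeta$. For small $\epsilon$ we have $|z|<1$, and $z$ belongs to
$$\Lambda=\{z'\in\mathbb C:\ 2|\mathrm{Im}\,z'|\le\kappa_0(1-|z'|^2)\}.$$
Consider the chain $X_{n+1}=\bar zX_n+\sqrt{1-|z|^2}\,Z_n$, with independent $Z_n\sim\pi$.

We first check that products of such chains belong to the class. The set $\Lambda$ is closed under conjugation. It is also closed under multiplication, since for $z_1,z_2\in\Lambda$,
$$2|\mathrm{Im}(z_1z_2)|\le\kappa_0(|z_1|+|z_2|)(1-|z_1z_2|)\le\kappa_0(1-|z_1z_2|^2).$$
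The kernel is a rotation composed with a Mehler kernel. It is diagonalized by the orthogonal basis of complex Hermite polynomials, with eigenvalues $z^a\bar z^b$, $a,b\ge0$. Any product of such chains thus has an orthonormal eigenbasis with all eigenvalues in $\Lambda$. Expanding $S$ and $\Gamma$ in that basis, the Cauchy–Schwarz inequality gives $\kappa(P)\le\kappa_0$.

For $\ell_c(x)=\mathrm{Re}(\bar cx)$ we have $P\ell_c=\ell_{zc}$ and $\langle\ell_c,\ell_{c'}\rangle=\mathrm{Re}(\bar cc')$. Take
$$F=\sqrt{\epsilon/2}\;\ell_\zeta,\qquad G=\ell_{\mathrm i\zeta}/\sqrt{2\epsilon},\qquad\text{so that}\quad \hat F=\ell_1/\sqrt{2\epsilon}.$$
Condition (a) holds because $\|F\|\to0$ and, for fixed $a$ and $b$,
$$\langle P^aF,P^bG\rangle=\tfrac12|\zeta|^2\,\mathrm{Re}(\mathrm i\bar z^az^b)\to0.$$
Moreover,
$$W(s,\theta)=\frac{1-|z|^2}{2\epsilon}\,|s-\mathrm i\theta\zeta|^2\to(s+\gamma\theta)^2+\theta^2.$$
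At $s=1$ the minimum of the limit is $1/(1+\gamma^2)$. Lemma 2 gives $C\ge1+\gamma^2$, and we let $\gamma\uparrow\kappa_0$.

*The common construction for (ii)–(iv).* Use the sampler of Example 2 with $F=\alpha^t\xi$, where $|\alpha|=1$ and $\mathbf 1^t\alpha=0$. Then $\|F\|^2=\alpha^tQ\alpha=1-r$. Every basis function will have the form $g=c^tx$ with $c^t\alpha=0$, where $\alpha$ and $c$ do not depend on $r$. In particular, $\langle F,g\rangle=0$.

This already implies (a). By self-adjointness, each entry of $D$ involving $F$ has the form $\langle F,P_{i_1}\cdots P_{i_l}\phi\rangle$ with $l\le3L$. For $\phi=F$, its absolute value is at most $1-r$. For $\phi=g$, telescoping and (9) give
$$|\langle F,P_{i_1}\cdots P_{i_l}g\rangle|\le\|F\|\sum_{j=1}^l\|g-P_{i_j}g\|\le3L\,|c|\sqrt{1-r}.$$

It remains to choose the vectors and find $W_\infty$. When $k=1$, positive definiteness in (b) follows from $W_\infty(1,1)<W_\infty(1,0)$, by the triangle inequality.

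*Part (ii).* Let $A_j=a\sin(j\pi/d)$ for $0\le j\le d$, and $\alpha_j=A_j-A_{j-1}$, with $a$ chosen so that $|\alpha|=1$. Write $A=(A_1,\dots,A_d)^t$, so that $A=(I+B^t)\alpha$. Since $A_0=A_d=0$, we have $\mathbf 1^t\alpha=0$, and summation by parts gives
$$\alpha^tA=\tfrac12,\qquad 1=|\alpha|^2=4\sin^2(\pi/2d)\,|A|^2.$$
Put $\beta=\alpha-A/(2|A|^2)$, $c=(I+B)\beta$ and $G=c^tx$. Then $c^t\alpha=A^t\beta=0$, as required. By (10),
$$W(s,\theta)=|s\alpha-\theta(I+rB)^{-1}c|^2\to|s\alpha-\theta\beta|^2.$$
Thus $W_\infty(1,1)=1/(4|A|^2)=\sin^2(\pi/2d)$, and Lemma 2 proves (ii).

*Part (iii).* By Example 2, the Poisson equation of Section 4 has a linear solution $(h_i)$. Summing that equation over $i$ gives $\sum_i(h_i-P_ih_i)=F$. By (9), the $i$th term is a multiple of $\xi_i$. The $\xi_i$ are linearly independent, so
$$h_i-P_ih_i=\alpha_i\xi_i. \tag{15}$$

Take $k=1$ and $G^{(i)}=(c+\eta_i\mathbf 1)^tx$, where $c^t\alpha=0$ and $\eta\in\mathbb R^d$. By (9),
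$$G^{(i)}-P_iG^{(i)}=(c_i+\eta_i)\xi_i,\qquad U^{(i)}=(\eta_i-\eta_{i+1})\mathbf 1^tx+(c_{i+1}+\eta_{i+1})\xi_{i+1}.$$
We have $\|\xi_i\|=1$, $\|F\|\to0$ and $\|\xi_i-\mathbf 1^tx\|^2=d/(1-r+rd)-1\to0$. Therefore
$$W_\infty(s,\theta)=\sum_i\big(s\alpha_i-\theta(c_i+\eta_i)\big)^2+\lambda\theta^2\sum_i(\eta_i+c_{i+1})^2.$$

Let $\varphi$ be the angle $\pi/d$, and choose
$$\alpha_j=a\cos(2j\varphi),\qquad c_j=-\tfrac a2\cot\varphi\,\sin(2j\varphi),$$
where $a^2=2/d$ if $d\ge3$ and $a^2=1/2$ if $d=2$. Then $|\alpha|=1$ and $\mathbf 1^t\alpha=c^t\alpha=0$. Also,
$$y_j:=\alpha_j-c_j+c_{j+1}=a\sin\varphi\,\sin\big((2j+1)\varphi\big),\qquad |y|^2=\sin^2\varphi.$$
With $\eta_j=-c_{j+1}+y_j/(1+\lambda)$, we obtain
$$W_\infty(1,1)=\frac{\lambda^2+\lambda}{(1+\lambda)^2}\,|y|^2=\frac{\sin^2(\pi/d)}{1+1/\lambda}.$$
Lemma 2 proves (iii).

*Part (iv).* Take any unit vector $\alpha$ with $\mathbf 1^t\alpha=0$, and give the function $\mathbf 1^tx$ the coefficient $\theta_i$ at stage $i$. By (9) and (15), $W(s,\theta)=|s\alpha-\theta|^2$ for every $r$. Its minimum at $s=1$ is zero, so Lemma 2 excludes every finite $C$. $\square$
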